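# Convergence rates and estimation error of random walk Metropolis for tame target densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the random walk Metropolis algorithm for a target density on $\mathbb R^d$ that is *tame*, that is, definable in an o-minimal structure. This covers densities given by a finite formula in algebraic functions, $\exp$ and $\log$. No convexity, smoothness or curvature condition is imposed, and no drift function has to be found. We assume that the chain is irreducible, and that the symmetric proposal density is bounded below near the origin and bounded above by $C(1+|z|)^{-d-3}$. We prove that the chain is geometrically ergodic if and only if the target has an exponential moment and the acceptance probability $a(x)$ is essentially bounded away from zero. In general, the polynomial convergence exponent lies between the moment indices of $(1+|x|^2)/a(x)$ and $\max\{1+|x|^2,1/a(x)\}$. These differ by at most a factor of two, and they coincide if $|x|$ or $1/a$ has all moments. We deduce nonasymptotic bounds on the mean square error whose leading term, given enough moments, is that of the central limit theorem. The constants are finite but not explicit.

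## 1. Introduction

Suppose that a distribution $\pi$ on $\mathbb R^d$ has density $p$ and that we wish to know $\theta=\pi(f)$. The random walk Metropolis algorithm draws an increment $z$ from a symmetric density $q$ and moves from $x$ to $x+z$ with probability $\min\{1,p(x+z)/p(x)\}$. Write $P$ for its kernel and $(X_n)$ for the chain. The estimator and its mean square error are
$$\hat\theta_n=\frac1n\sum_{i=0}^{n-1}f(X_i),\qquad \mathrm{MSE}=\mathbb E(\hat\theta_n-\theta)^2 .$$

Łatuszyński, Miasojedow and Niemiro [19] proved that $\sqrt{\mathrm{MSE}}\le\sigma_{\rm as}(P,f)/\sqrt n+C/n$ under suitable geometric or polynomial drift conditions, where $\sigma^2_{\rm as}$ is the asymptotic variance. They remark that the samplers of Bayesian practice are usually geometrically or polynomially ergodic, although the drift conditions may be out of reach for a complicated model. Our aim is to turn this observation into a theorem for random walk Metropolis, and to read off the rate from the target.

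There are two evident reasons for slow convergence. A random walk needs about $|x|^2$ steps to return from a point $x$ in a flat tail. It also waits at $x$ for about $1/a(x)$ steps, where
$$a(x)=\int q(y-x)\min\{1,p(y)/p(x)\}\,dy .$$
An arbitrary density can have other bottlenecks far out in its tails. We show that a tame density cannot. Under Assumptions 2.1 and 2.2 below we prove the following.

* The chain is geometrically ergodic if and only if $\pi(e^{c|x|})<\infty$ for some $c>0$ and $\operatorname{ess\,inf}a>0$ (Theorem 4.1). For Gaussian proposals and a polynomial log-density with rational coefficients, this property is decidable (Corollary 4.2).
* If $\operatorname{ess\,inf}a>0$ and $0<\kappa\le1$, convergence at a rate $\exp(-cn^{\kappa/(2-\kappa)})$ is equivalent to $\pi(e^{c'|x|^\kappa})<\infty$ for some $c'>0$ (Theorem 4.4).
* Without further assumptions, the polynomial convergence exponent is determined within a factor of two by the moments of $|x|$ and $1/a$. It is determined exactly if one of them has all moments (Corollary 5.2).
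* Moment conditions alone give the bound $\sqrt{\mathrm{MSE}}\le\sigma_{\rm as}/\sqrt n+C/n$ (Theorem 5.3).

Our constants depend on $p$ and $q$ and, unlike those of [19], are not explicit. They cannot be bounded in terms of the orders of the tails, since a tame density may have a deep barrier in a bounded region.

The proofs use the fact that a tame family of sets, indexed by a radius $R$, can be almost covered by finitely many charts that move at bounded speed and have almost constant Jacobians. Letting $R$ decrease carries the tails of the distribution to its centre without creating a bottleneck.

Section 2 contains the assumptions and a lifting construction. Section 3 proves an inequality valid for every tame target. Geometric and polynomial ergodicity are treated in Sections 4 and 5, and examples in Section 6. Auxiliary results and the remaining proofs are in Sections 7 and 8.

### 1.1. Related results

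The *necessity* of the two conditions in Theorem 4.1 is known. See Roberts and Tweedie [23] for the acceptance probability and [20, 13, 15] for the exponential moment. Jarner and Tweedie [15] also give necessary moment conditions for polynomial ergodicity. We include short proofs of the lower bounds in the form we need. The upper bounds are the contribution of this paper.

The classical *sufficient* conditions restrict the shape of $p$. Mengersen and Tweedie [20] treat log-concave tails on the line. Roberts and Tweedie [23] require regular contours. Jarner and Hansen [13] obtain an exact criterion among superexponential densities, for which $\langle x/|x|,\nabla\log p(x)\rangle\to-\infty$. This class excludes exponential tails, which commonly appear when a scale parameter is sampled on the logarithmic scale.

*Subgeometric* rates were obtained in [11, 7] under pointwise conditions on the derivatives of $\log p$, and in [14] for one-dimensional and spherically symmetric targets. The exponents in our results agree with those found there. Andrieu, Lee, Power and Wang [2] give explicit bounds for smooth log-densities when an isoperimetric inequality for $\pi$ is available. Brešar, Mijatović and Roberts [4] derive lower bounds from drift-type conditions. They obtain sharp exponents for unadjusted Langevin schemes and name random walk Metropolis as a prospective application.

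We borrow several ideas. Tameness replaces convexity in optimization [17, 3], and Poincaré inequalities on bounded subanalytic domains are proved in [28]. Our charts are a variant of the Yomdin–Gromov parametrization [12], built on the decomposition of Kurdyka and Parusiński [18]. Weighting $\pi$ by the acceptance probability is the idea of the speedy walk [16]. The level set representation of the Metropolis kernel appears in [26]. Weak Poincaré inequalities come from [25]; see [1] for Markov chains.

## 2. Lifting construction and notation

An *o-minimal structure* on the real field is a collection of subsets of the spaces $\mathbb R^N$, called *definable*. It contains the semialgebraic sets, is closed under Boolean operations, products and projections, and its subsets of $\mathbb R$ are finite unions of points and intervals. A map is definable if its graph is.

**Assumption 2.1 (Tame target).** The probability density $p:\mathbb R^d\to[0,\infty)$ is definable in an o-minimal structure on the real field.

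By [27] we may enlarge the structure so that it contains $\exp$, and hence all real powers. We use the following standard facts [8].

* Sets and maps described by first-order formulas in definable objects are definable. This includes suprema and derivatives.
* A definable function of one variable is piecewise $C^1$ and monotone. In a definable family the number of pieces is bounded.
* A definable family of nonempty sets has a definable selection.
* A definable map on an open set is $C^1$ off a relatively closed definable set of lower dimension. If a definable set has fibres of dimension $i$ over a base of dimension $j$, it has dimension $i+j$.

**Assumption 2.2 (Proposal).** The density $q$ is symmetric, is bounded away from zero near the origin, and satisfies $q(z)\le C(1+|z|)^{-d-3}$. The kernel $P$ is $\pi$-irreducible.

Irreducibility is automatic if $q>0$ everywhere, and it implies that $a>0$ $\pi$-a.e. Both assumptions are in force throughout. Letters $c,C$ denote positive constants that may change from line to line.

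We measure convergence by
$$\rho(n)=\sup\{\operatorname{Var}_\pi(P^nf):\ \|f\|_\infty\le1\}.$$
This also controls the chain started at any $x$ with $p(x)a(x)>0$. The first accepted state is independent of the waiting time, and its density with respect to $\pi$ is at most $M(x)=\|q\|_\infty/(p(x)a(x))$. Reversibility and the Cauchy–Schwarz inequality therefore give
$$\|P^{3n}(x,\cdot)-\pi\|_{\rm tv}\le(1-a(x))^n+M(x)\rho(n).$$
The Dirichlet form is
$$\mathcal E(f)=\langle f,f-Pf\rangle_\pi=\frac12\iint q(x-y)\min\{p(x),p(y)\}(f(x)-f(y))^2\,dx\,dy .$$

After a dilation we may assume that $q\ge q_0>0$ on $[-5,5]^d$. This leaves $a$ and $\rho$ unchanged and alters $1+|x|^2$ by bounded factors. Since $p$ is continuous off a closed null set, there is a cube $J$ of side at most one on which $p$ lies between two positive constants. Write $f_J$ for the Lebesgue average of $f$ over $J$.

We now add a coordinate for the level of the density. Let $I=(-\frac12,\frac12)^d$. For $u=(z,k)\in\mathbb R^{d+1}$ and $j=0,1,2$ put
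$$S_j(u)=\{x\in z+(2j+1)I:\ p(x)>e^{k-j}\},\qquad v=\operatorname{vol}S_0,\qquad v_1=\operatorname{vol}S_1 .$$
If $|u-u'|\le1$, then $S_j(u')\subset S_{j+1}(u)$. The volume $v$ need not be definable, but Lemma 7.1 supplies a definable $\tilde v\le v$ that agrees with it up to logarithmic factors. Define
$$m(u)=\sup\{e^{k'}\tilde v(u')^2:\ u'=(z',k'),\ |u'-u|<1\}.$$
Then $m$ is definable, and each set $\{m>\delta\}$ is a union of open unit balls. From $v\le1$ and $e^kv(u)\le\pi(z+I)$ we get
$$m(u)\le e^{k+1}v_1(u)^2,\qquad m(u)\le\min\{e^{1-|k|},\pi(z+3I)\}\le 1,\qquad \int m\,du<\infty .\tag{2.1}$$
The last statement follows from the first, since $v_1\le3^d$ and $\int e^kv_1\,du=3^de$.

For bounded $f$ and $m(u)>0$, let $g(u)$ be the Lebesgue average of $f$ over $S_1(u)$, and put
$$\Delta(u)=\iint_{S_2(u)^2}(f(x)-f(y))^2\,dx\,dy,\qquad \Gamma(u)=\frac{\Delta(u)^{1/2}}{v_1(u)} .$$
If $|u-u'|\le1$ and $v_1(u)\le v_1(u')$, Jensen's inequality gives $|g(u)-g(u')|\le\Gamma(u)$. Hence, on $\{m>0\}$,
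$$|g(u)-g(u')|\le\Gamma(u)+\Gamma(u')\quad\text{whenever }|u-u'|\le1.\tag{2.2}$$
By Fubini's theorem and (2.1),
$$\int e^k\Delta\,du\le C\mathcal E(f),\qquad\int m\Gamma^2\,du\le C\mathcal E(f).\tag{2.3}$$

## 3. A general inequality for tame targets

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, for every $\varepsilon>0$ there is $C$ such that, for all bounded $f$ and all $s\in(0,1)$,*
$$\int\frac{a(x)}{1+|x|^2}\,(f(x)-f_J)^2\,\pi(dx)\le Cs^{-\varepsilon}\mathcal E(f)+s\|f\|_\infty^2 .\tag{3.1}$$

**Remark 3.2.** No moment condition is needed, and $p$ may be unbounded or discontinuous. The weight in (3.1) is the reciprocal of the time needed to make $1+|x|^2$ accepted moves at acceptance rate $a(x)$.

*Proof of Theorem 3.1.* We may assume that $f_J=0$, since centring at most doubles $\|f\|_\infty$. The main step is to show that, for all $\varepsilon,K>0$, there is $C$ with
$$\int_{|u|<R}mg^2\,du\le CR^{2+\varepsilon}\mathcal E(f)+CR^{-K}\|f\|_\infty^2,\qquad R\ge1.\tag{3.2}$$
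It suffices to treat large $R$. The set where $m\le R^{-K-d-1}$ contributes only to the last term. The rest of the ball is covered by finitely many definable families
$$D_R=\{u:\ |u|<R,\ R^{-(i+1)\varepsilon/2}<m(u)\le R^{-i\varepsilon/2}\},\qquad i=0,1,\dots$$
Apply Lemma 7.2 to each family, with $\varepsilon/2$ in place of $\varepsilon$. The uncovered parts again contribute only to the last term of (3.2).

Fix one of the resulting charts $\varphi_R$, $R\ge R_0$, with Jacobian $\mathcal J_R$, and put $w_R(t)=m(\varphi_R(t))\mathcal J_R(t)$. There is a number $\beta$ such that $R^\beta\le w_R\le R^{\beta+\varepsilon}$. Since $\int w_R\,dt\le\int m<\infty$, we have $\beta\le0$. Consequently
$$w_R(t)\le R^\varepsilon w_{R'}(t),\qquad R_0\le R'\le R.\tag{3.3}$$
By Lemma 7.2(d) there are $R_0<R_1<\dots<R_\ell=R$, with $\ell\le CR$, such that consecutive points $\varphi_{R_l}(t)$ are at distance at most one. By (2.2),
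$$|g(\varphi_R(t))|\le|g(\varphi_{R_0}(t))|+2\sum_{l=0}^\ell\Gamma(\varphi_{R_l}(t)).$$
Take norms in $L^2(w_R\,dt)$, use (3.3), and change variables in each term. This gives
$$\int_{\operatorname{im}\varphi_R}mg^2\le2R^\varepsilon\int_{D_{R_0}}mg^2+8R^\varepsilon(\ell+1)^2\int m\Gamma^2 .$$
On $D_{R_0}$ the weight $m$ is bounded below, so Lemma 7.4 bounds the first integral by $C\mathcal E(f)$. The second is bounded by (2.3). Summing over the charts proves (3.2).

Now write $\omega(z)=(1+|z|^2)^{-1}$, and fix $\delta\in(0,1)$. Let $T\ge2$. By (2.1), the set where $|z|\ge T$ or $|k|\ge T^\delta$ contributes at most $CT^{-2}\|f\|_\infty^2$ to $\int\omega(z)mg^2\,du$. Cover its complement by $O(\log T)$ sets
$$\{r_{l-1}\le|z|<r_l,\ |k|<T^\delta\},\qquad r_{-1}=0,\quad r_l=2^lT^\delta\le2T .$$
On the $l$th set we have $|u|<2r_l$ and $\omega(z)\le4T^{2\delta}r_l^{-2}$. Applying (3.2) with $\varepsilon=\delta$ and $K=3/\delta$, we obtain
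$$\int\omega(z)mg^2\,du\le CT^{4\delta}\mathcal E(f)+CT^{-2}\|f\|_\infty^2 .$$
Lemma 7.5 with $\eta=1/T$ then yields $\pi(a\omega f^2)\le CT^{5\delta}\mathcal E(f)+CT^{-1}\|f\|_\infty^2$. Take $\delta\le\varepsilon/5$ and let $T$ be a large constant multiple of $1/s$. $\square$

## 4. Geometrically ergodic chains and light tails

For light tails the factor $s^{-\varepsilon}$ in (3.1) is too costly, and a finer argument is needed. Proofs for this section and the next are in Section 8.

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2 the following are equivalent:*

1. *$P$ is geometrically ergodic from $\pi$-almost every starting point;*
2. *there is $C$ such that $\operatorname{Var}_\pi f\le C\mathcal E(f)$ for all $f\in L^2(\pi)$;*
3. *$\pi(e^{c|x|})<\infty$ for some $c>0$, and $\operatorname{ess\,inf}_\pi a>0$.*

For positive continuous densities the criterion can be stated without integrals.

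**Corollary 4.2.** *Suppose in addition that $p\propto e^{-U}$ with $U:\mathbb R^d\to\mathbb R$ continuous, and that $q$ is bounded away from zero on compact sets. Then $P$ is geometrically ergodic if and only if there is $B>0$ such that, for every $x$,*

* *$U(x)\ge|x|/B-B$, and*
* *$U\le U(x)+B$ on some ball of radius $1/B$ centred within distance $B$ of $x$.*

*In particular, there is an algorithm that decides geometric ergodicity when $U$ is a polynomial with rational coefficients.*

**Remark 4.3.** Condition 3 implies the small set and geometric drift assumptions of [19], on a set of full $\pi$-measure. The cube $J$ is one-step small. A function vanishing on $J$ satisfies $\operatorname{Var}_\pi f\ge\pi(J)\pi(f^2)$, so by condition 2 and Lemma 7.6(i) the kernel killed on $J$ has norm less than one. If $T_J\ge0$ is the hitting time of $J$, then $V(x)=\mathbb E_x\lambda^{-T_J}$ is therefore $\pi$-integrable for some $\lambda<1$. We have $PV=\lambda V$ off $J$, and $PV\le1+\|q\|_\infty\pi(V)/\inf_Jp$ on $J$.

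The next result allows stretched exponential tails and small acceptance probabilities. Put $A^*=A\log^{2d}(eA)$.

**Theorem 4.4.** *Let Assumptions 2.1 and 2.2 hold, and let $0<\kappa\le1$.*

*(i) If $\pi(e^{c|x|^\kappa})<\infty$ for some $c>0$, there is $C$ such that, for all $A,h,n\ge1$,*
$$\rho(n)\le\exp\Big(-\frac{n}{CA^*h^{2/\kappa-2}}\Big)+CA^*e^{-h}+8\,\pi(a<1/A).\tag{4.1}$$
*If $\log p$ is semialgebraic on $\{p>0\}$, then $A^*$ may be replaced by $A$.*

*(ii) Suppose that $\operatorname{ess\,inf}_\pi a>0$. Then $\rho(n)\le C\exp(-cn^{\kappa/(2-\kappa)})$ for some $c,C>0$ if and only if $\pi(e^{c'|x|^\kappa})<\infty$ for some $c'>0$.*

**Remark 4.5.** Suppose that $p=e^{-U}>0$ and that $U(x+z)+U(x-z)-2U(x)$ is bounded above for all $x$ and all small $z$. Then one of the increments $\pm z$ is accepted with probability bounded below, so $\inf a>0$. This covers Lipschitz $U$, and $U$ with Hessian bounded above. For such tame targets the criteria of Sections 4 and 5 involve only the tails of $|x|$.

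## 5. Polynomially ergodic chains and the MSE

Define
$$W_+(x)=\frac{1+|x|^2}{a(x)},\qquad W_-(x)=\max\Big\{1+|x|^2,\frac1{a(x)}\Big\},$$
so that $W_-\le W_+\le W_-^2$.

**Theorem 5.1.** *Under Assumptions 2.1 and 2.2, for every $\varepsilon\in(0,1)$ there is $C$ such that, for all $n\ge1$,*
$$\rho(n)\le4\,\pi(W_+>n^{1-\varepsilon})+Cn^{-1/\varepsilon},\qquad \pi(W_->n^{1+\varepsilon})\le C\rho(n)+Cn^{-1/\varepsilon}.$$

For $Y\ge0$ let $r(Y)=\sup\{r\ge0:\pi(Y^r)<\infty\}$ be its moment index. Let $r_*=\sup\{r\ge0:\rho(n)=O(n^{-r})\}$ be the convergence exponent of the chain.

**Corollary 5.2.** *Under Assumptions 2.1 and 2.2,*
$$r(W_+)\le r_*\le r(W_-)\le2\,r(W_+).$$
*Thus $r_*>0$ exactly when $|x|$ and $1/a$ both have a moment of positive order, and $r_*=\infty$ exactly when both have all moments. If $1/a$ has all moments, then $r_*=r(|x|)/2$. If $|x|$ has all moments, then $r_*=r(1/a)$.*

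When both indices are finite and positive, the corollary need not identify $r_*$. Section 6.1 gives an example with $r_*=r(W_+)=r(W_-)/2$.

**Theorem 5.3.** *Let Assumptions 2.1 and 2.2 hold. Let $f\in L^b(\pi)$ with $2<b\le\infty$, and let $0<r<(1-2/b)\,r(W_+)$. For every $x$ with $p(x)a(x)>0$ there is $C$ such that the following holds for all $n\ge1$.*

*(i) If $r\le1$, then $\mathbb E_x(\hat\theta_n-\theta)^2\le Cn^{-r}$.*

*(ii) If $r>1$, then $\sigma^2_{\rm as}(P,f)<\infty$ and*
$$\sqrt{\mathbb E_x(\hat\theta_n-\theta)^2}\le\frac{\sigma_{\rm as}(P,f)}{\sqrt n}+\frac{C}{n^{\min\{r,2\}/2}} .\tag{5.1}$$

**Remark 5.4.** For $r\ge2$, inequality (5.1) has the form of Theorem 3.1 of [19], with a moment condition in place of a drift condition. If $|x|$ and $1/a$ have all moments, this applies to every $f$ with a finite moment of order greater than two.

## 6. Applicability in Bayesian inference and examples

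There is a single o-minimal structure that contains $\exp$, the gamma function on $(0,\infty)$ and the normal distribution function [29, 10, 27]. Any density built from these by finitely many algebraic operations, logarithms, compositions and case distinctions given by inequalities satisfies Assumption 2.1. The normalizing constant plays no role. This includes the posteriors of generalized linear models, finite mixtures and hierarchical models with the usual continuous priors. Periodic functions on unbounded ranges are excluded, and tameness is not guaranteed for infinite series or for likelihoods defined by integrals.

In the examples the proposal is a nondegenerate Gaussian.

### 6.1. A normal model in three parametrizations

Consider the posterior of a normal mean $\mu$ and precision $\tau$ from $t\ge2$ observations, as in Section 6.1 of [19]. After an affine change of variables,
$$p(\mu,\tau)\propto\tau^{t/2-1}e^{-Y},\qquad Y=\tau(1+\mu^2),\quad\tau>0 .$$
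Here $Y$ has a gamma distribution and is independent of $\mu$, and $\pi(|\mu|>R)\asymp R^{1-t}$. The rate depends on the coordinates in which the random walk is run.

| Coordinates | Rate |
|---|---|
| $(\mu,\tau)$ | $r_*=(t-1)/4$ |
| $(\mu,\log\tau)$ | $r_*=(t-1)/2$ |
| $(\operatorname{arsinh}\mu,\log\tau)$ | geometric |

In the last two cases, consider proposals that change the first coordinate by at most one and lower $\log\tau$ by an amount in $[2,3]$. They do not increase $Y$, so they are accepted with probability bounded below. Hence $\inf a>0$. In the second case $r(|x|)=t-1$, and Corollary 5.2 applies. In the third there is an exponential moment, and Theorem 4.1 applies. That density is not superexponential.

In the first case, proposals with $|\mu'-\mu|\le1/(1+Y)$ and $0\le\tau'-\tau\le1/(1+\mu^2)$ increase $Y$ by a bounded amount. Thus $1/a\le C(1+\mu^2)(1+Y)$. This gives $r(W_+)\ge(t-1)/4$ and $r(W_-)=(t-1)/2$.

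For the matching bound take $\psi=\min\{1,(|\mu|-R)_+/R\}$, so that $\pi(\psi^2)\asymp R^{1-t}$. Bound the minimum in $\mathcal E$ by the geometric mean, and use $\int\sqrt{p}\,d\tau\asymp(1+|\mu|)^{-t/2-1}$. This gives $\mathcal E(\psi)\le CR^{-t-3}$. Lemma 7.6(iii) with $R=n^{1/4}$ yields $\rho(n)\ge cn^{-(t-1)/4}$.

### 6.2. A density with thin ridges

The density $p(x,y)\propto\exp(-x^2-x^2y^2-y^2)$ is a classical example with light tails for which geometric ergodicity fails [23, 13]. We show that
$$-\log\rho(n)\asymp n^{4/5}\qquad(n\to\infty).$$

By symmetry and compactness, it suffices to bound $a$ from below when $x\ge y\ge0$ and $x\ge2$. Every proposal with $x'\in[x-1,x-\frac12]$ and $y'\in[y-\frac12x^{-1/2},y]$ is accepted. Thus $a\ge cx^{-1/2}$, and $\pi(a<1/A)\le Ce^{-cA^4}$. The semialgebraic case of (4.1), with $\kappa=1$, $h\to\infty$ and $A=n^{1/5}$, gives the upper bound on $\rho(n)$.

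Conversely, let $x\in[R,R+1]$ and $|y|\le1/R$. This set has probability at least $e^{-CR^2}$. For $|x'-x|\le R/2$, the integral over $y'$ of $\min\{1,p(x',y')/p(x,y)\}$ is at most $C(1+R|x'-x|)^{1/2}/R$. Hence $a\le CR^{-1/2}$ on the set. Inequality (8.1) below gives $\rho(n)\ge\exp(-CR^2-CnR^{-1/2})$, and we take $R=n^{2/5}$.

### 6.3. The funnel

In Neal's funnel [21], $y\sim N(0,9)$ and $x\mid y\sim N(0,e^yI_9)$. Put $\xi=|x|e^{-y/2}$. Proposals with $y'\in[y,y+1]$ and $|x'-x|\le e^{-|y|/2}/(1+\xi)$ lower $\log p$ by at most $C(1+|y|)$. Therefore $1/a\le Ce^{C|y|}(1+\xi)^9$, which has all moments. The state has all moments but no exponential moment. The chain is not geometrically ergodic, yet (5.1) holds with remainder $C/n$ for every $f\in L^b(\pi)$, $b>2$.

### 6.4. Tameness cannot be dropped

On the line, let $p\propto e^{-U}$ with $U(x)=|x|\,(2+\sin(3\log(1+|x|)))$. This density has an exponential moment, and $\inf a>0$ because $U$ is Lipschitz. However, $p$ increases on intervals $[R,R+2h]$ with $R,h\to\infty$. Hence $\pi(|x|>R+h)\ge\frac12\pi(|x|>R)$. The functions $\psi=\min\{1,(|x|-R)_+/h\}$ then satisfy $\mathcal E(\psi)/\operatorname{Var}_\pi\psi\le C/h^2$, so the chain is not geometrically ergodic.

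## 7. Preliminary lemmas

The first three lemmas concern definable sets only.

**Lemma 7.1 (Volumes).** *Let $v(w)$ be the volume of $S_w$, where $(S_w)$ is a definable family of subsets of a unit cube in $\mathbb R^N$. There is a definable $\tilde v$ with*
$$\tilde v\le v\le\tilde v\log^N(e/\tilde v),$$
*where the right side is zero if $\tilde v=0$. In particular $v\le C\tilde v^{1/2}$, and $v\le C\tilde v\log^N(e/v)$ wherever $v>0$.*

*Proof.* The function $\chi(s)=s\log(e/s)$ is increasing and concave on $[0,1]$. For a definable $F(w,t)\in[0,1]$, $t\in[0,1]^N$, put
$$G(w,t_1,\dots,t_{N-1})=\sup_{0<\lambda\le1}\lambda\cdot\operatorname{length}\{t_N:F(w,t)>\lambda\}.$$
These sets consist of boundedly many intervals with definable endpoints, so $G$ is definable. Moreover
$$G\le\int F\,dt_N\le\int_0^1\min\{1,G/\lambda\}\,d\lambda=\chi(G).$$
By Jensen's inequality, $\int G\le\int F\le\chi(\int G)$. Starting from the indicator of $S_w$ and eliminating all $N$ variables gives $\tilde v\le v\le\chi^{\circ N}(\tilde v)\le\tilde v\log^N(e/\tilde v)$. The last two claims follow in turn. $\square$

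We use the following consequence of the $L$-regular decomposition with parameters [18, Proposition 1.4]. Let $(D_R)$ be a definable family of bounded subsets of $\mathbb R^N$. For large $R$, the set $D_R$ is, up to a null set, a union of a fixed finite number of *bands*. In orthonormal coordinates that depend on the band but not on $R$, each band has the form
$$\{(x',y):\ x'\in B_R,\ \xi_R(x')<y<\zeta_R(x')\}.$$
Here $B_R\subset\mathbb R^{N-1}$ is open, the functions $\xi_R<\zeta_R$ are $C^1$ with gradients bounded independently of $R$, and all these objects are definable jointly with $R$.

**Lemma 7.2 (Moving charts).** *Let $(D_R)$ be a definable family with $D_R\subset\{u\in\mathbb R^N:|u|\le R\}$, and let $\varepsilon,K>0$. There are $R_0$, $C$ and finitely many definable maps $\varphi:[R_0,\infty)\times(0,1)^N\to\mathbb R^N$ such that, for $R,R'\ge R_0$:*

*(a) each $\varphi_R$ is a $C^1$ diffeomorphism onto an open subset of $\mathbb R^N$ contained in $D_R$, and $\|D\varphi_R\|\le CR$;*

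*(b) the images cover $D_R$ except for a set of volume at most $R^{-K}$;*

*(c) for each map there is $\gamma$ such that $\mathcal J_R=|\det D\varphi_R|$ satisfies $R^\gamma\le\mathcal J_R\le R^{\gamma+\varepsilon}$;*

*(d) $|\varphi_R(t)-\varphi_{R'}(t)|\le C|R-R'|$ for all $t$.*

*Proof.* We prove (a)–(c) by induction on $N$. For $N=0$ the set $D_R$ is eventually empty or eventually a point, and there is nothing to do.

For $N\ge1$ it suffices to treat one band. Its width $w_R=\zeta_R-\xi_R$ is at most $2R$. Discard the part of the band where $w_R\le R^{-K'}$, with $K'$ large. The remaining base is covered by finitely many definable families
$$\{x'\in B_R:\ R^{l\varepsilon/2}<w_R(x')\le R^{(l+1)\varepsilon/2}\},\qquad l\in\mathbb Z .$$
Apply the induction hypothesis to each, with $\varepsilon/2$ and $K'$. For every resulting map $\phi$ set
$$\varphi_R(t',t_N)=\big(\phi_R(t'),\ \xi_R(\phi_R(t'))+t_N\,w_R(\phi_R(t'))\big).$$
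The gradient bounds give (a). The Jacobian is that of $\phi_R$ multiplied by $w_R\circ\phi_R$, which gives (c). The uncovered volume is at most $CR^{N-K'}$, which gives (b).

We now show that (d) follows from (a), after increasing $R_0$. The map $\varphi$ is jointly $C^1$ off a relatively closed definable set $Z$ of dimension at most $N$. For all large $R$, the fibre $Z_R$ has empty interior.

Suppose that $\sup_{t\notin Z_R}|\partial_R\varphi_R(t)|$ is not eventually bounded. By monotonicity and definable selection there is a definable curve $t(R)\notin Z_R$, eventually $C^1$, along which $|\partial_R\varphi|\to\infty$. Every definable function has a limit in $[-\infty,\infty]$ as $R\to\infty$. Since $t(R)$ is bounded, the limit of $Rt'(R)$ must be zero. Since $|\varphi_R(t(R))|\le R$, the derivative of this curve has a finite limit. Thus
$$(\partial_R\varphi)(R,t(R))=\frac{d}{dR}\big[\varphi_R(t(R))\big]-D\varphi_R(t(R))\,t'(R)=O(1),$$
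a contradiction. So $|\partial_R\varphi|\le C$ off $Z$ for large $R$.

For each large $R_1$, the map $R\mapsto\varphi_R(t)$ is continuous at $R_1$ for a dense set of $t$. The Lipschitz bound in (a) extends this to every $t$. For a dense set of $t$, the line $R\mapsto(R,t)$ meets $Z$ in finitely many points, and integration along it gives (d). Continuity in $t$ gives (d) for all $t$. $\square$

The next lemma removes the factor $R^\varepsilon$ over short ranges of $R$. This is what allows an exact criterion for geometric ergodicity.

**Lemma 7.3.** *Let $(D_R)$ be as in Lemma 7.2, and let $\delta\in(0,1)$. There are finitely many maps $\varphi$ satisfying (a) and (d), each with a definable family $T_R\subset(0,1)^N$, such that the volume of $D_R\setminus\bigcup\varphi_R(T_R)$ tends to zero and, for large $R$,*
$$\mathcal J_R(t)\le e\,\mathcal J_{R'}(t)\qquad\text{for }t\in T_R,\quad R-R^{1-\delta}\le R'\le R.\tag{7.1}$$

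*Proof.* Apply Lemma 7.2 with $\varepsilon=\delta/8$ and $K=1$. For each chart, let $T_R$ be the set of all $t$ for which the inequality in (7.1) holds throughout the stated range of $R'$.

For fixed $t$, the function $r\mapsto\log\mathcal J_r(t)$ has boundedly many monotone pieces. By (c), its total variation on $[R/2,2R]$ is at most $C\log R$. If $r\in[R,2R]$ and $t\notin T_r$, its variation on $[r-(2R)^{1-\delta},r]$ is at least one. The set of such $r$ therefore has length at most $CR^{1-\delta}\log R$. Writing $v(r)$ for the volume of $(0,1)^N\setminus T_r$, we obtain
$$\int_R^{2R}v(r)\,dr\le CR^{1-\delta}\log R .$$

Let $\tilde v$ be given by Lemma 7.1. By definability, either $\tilde v(R)\le R^{-\delta/2}$ eventually or the reverse inequality holds eventually. The integral bound excludes the second case. Hence $v(R)\le CR^{-\delta/4}$.

By (b) and (c), the definable family $D'_R=D_R\setminus\bigcup\varphi_R(T_R)$ satisfies
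$$\operatorname{vol}D'_R\le CR^{-\delta/8}\operatorname{vol}D_R+R^{-1}.$$
Repeat the construction with $D'_R$ in place of $D_R$, keeping all charts. After more than $8N/\delta$ rounds the remaining volume tends to zero. $\square$

We return to the chain and the notation of Section 2.

**Lemma 7.4.** *For every $\delta>0$ there is $C$ such that $g(u)^2\le C\mathcal E(f)$ whenever $f$ is bounded, $f_J=0$ and $m(u)>\delta$.*

*Proof.* The choice of $J$ gives $\pi(f^2\mathbb I_J)\le C\mathcal E(f)$. Put $G_l=\{x:\sum_{i=1}^lP^i(x,J)\ge1/l\}$. By irreducibility, $\pi(G_l)\to1$. Since $\mathbb E_\pi(f(X_0)-f(X_i))^2\le2i^2\mathcal E(f)$,
$$\pi(f^2\mathbb I_{G_l})\le l\sum_{i=1}^l\mathbb E_\pi\big[f(X_0)^2\mathbb I_J(X_i)\big]\le C_l\,\mathcal E(f).$$
If $m(u)>\delta$, then (2.1) bounds $|k|$. It also gives $v_1(u)\ge c_\delta$, and $p\ge c_\delta$ on $S_1(u)$. For some $l$ depending only on $\delta$, the set $S=S_1(u)\cap G_l$ therefore has volume at least $c_\delta/2$. Finally,
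$$g(u)^2\operatorname{vol}S\le2\int_Sf^2\,dx+\frac1{v_1(u)}\iint_{S_1(u)^2}(f(x)-f(y))^2\,dx\,dy\le C\mathcal E(f).\qquad\square$$

**Lemma 7.5.** *Let $\omega\equiv1$ or $\omega(x)=(1+|x|^2)^{-1}$. There is $C$ such that, for all bounded $f$ and $\eta\in(0,1)$,*
$$\pi(a\omega f^2)\le C\mathcal E(f)+C\eta\,\pi(f^2)+C\log^{2d}(e/\eta)\int\omega(z)\,mg^2\,du .$$
*If $\tilde v=v$, the logarithmic factor may be omitted.*

*Proof.* With $L_k=\{p>e^k\}$,
$$\pi(a\omega f^2)=\int e^k\iint_{L_k^2}q(x-y)\,\omega(x)f(x)^2\,dx\,dy\,dk .$$
Tile $\mathbb R^d$ by a lattice of translates of $I$. Let $v_k(x)$ be the volume of the part of $L_k$ in the tile containing $x$. For pairs with $v_k(y)>v_k(x)$, use
$$\omega(x)f(x)^2\le2(f(x)-f(y))^2+4(1+|x-y|^2)\,\omega(y)f(y)^2$$
and exchange the names of $x$ and $y$. We find that $\pi(a\omega f^2)$ is at most
$$4\mathcal E(f)+5\int e^k\int_{L_k}\omega(x)f(x)^2\Big[\int_{\{y\in L_k:\,v_k(y)\le v_k(x)\}}(1+|x-y|^2)\,q(x-y)\,dy\Big]dx\,dk .$$
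The inner domain has volume at most $v_k(x)$ in every tile. By the decay of $q$, the bracket is at most $Cv_k(x)$. Averaging over translates of the tiling gives
$$\pi(a\omega f^2)\le4\mathcal E(f)+C\int\omega(z)\,e^kv(u)\int_{S_0(u)}f^2\,dx\,du .$$

The region $v\le\eta$ contributes at most $C\eta\,\pi(f^2)$. Where $v>\eta$, use
$$v\int_{S_0}f^2\le2v^2g^2+2v_1\int_{S_1}(f-g)^2\le2v^2g^2+\Delta .$$
On that region Lemma 7.1 gives $e^kv^2\le C\log^{2d}(e/\eta)\,m$, and simply $e^kv^2\le m$ if $\tilde v=v$. Now apply (2.3). $\square$

**Lemma 7.6.** *(i) The spectrum of $P$ on $L^2(\pi)$ lies in $[-1+q_0,1]$.*

*(ii) If $B\ge1$ and $\operatorname{Var}_\pi f\le B\mathcal E(f)+s\|f\|_\infty^2$ for all bounded $f$, then $\rho(n)\le e^{-q_0n/B}+s$.*

*(iii) If $0\le\psi\le1$, $0<\pi(\psi>0)\le\frac12$ and $\mathcal E(\psi)\le\lambda\pi(\psi^2)$ with $\lambda\le\frac14$, then $\rho(n)\ge\frac12\pi(\psi^2)e^{-8n\lambda}$.*

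*Proof.* (i) We have
$$\langle f,f+Pf\rangle_\pi=\frac12\iint q(x-y)\min\{p(x),p(y)\}(f(x)+f(y))^2\,dx\,dy+2\pi((1-a)f^2).$$
Keep only pairs in the same unit tile and replace $q$ by $q_0$. The cross term is then nonnegative, because $\min\{p(x),p(y)\}=\int e^k\mathbb I_{L_k}(x)\mathbb I_{L_k}(y)\,dk$. So the first term is at least $q_0\pi(a_0f^2)$, where $a_0(x)$ is the integral of $\min\{1,p(y)/p(x)\}$ over the tile of $x$. Also $1-a\ge q_0(1-a_0)$. The sum is therefore at least $q_0\pi(f^2)$.

(ii) By (i), $1-P^2\ge q_0(1-P)$ as operators. For $\|f\|_\infty\le1$, the numbers $y_n=\operatorname{Var}_\pi P^nf$ thus satisfy $y_{n+1}-s\le(1-q_0/B)(y_n-s)$.

(iii) The Cauchy–Schwarz inequality gives $\operatorname{Var}_\pi\psi\ge\pi(\psi^2)/2$. Jensen's inequality for the spectral measure gives
$$\operatorname{Var}_\pi P^n\psi\ge\operatorname{Var}_\pi\psi\,\big(1-\mathcal E(\psi)/\operatorname{Var}_\pi\psi\big)^{2n}\ge\tfrac12\pi(\psi^2)(1-2\lambda)^{2n}.$$
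Finally, $1-2\lambda\ge e^{-4\lambda}$. $\square$

## 8. Proofs for Sections 4 and 5

We begin with two consequences of Lemma 7.6(iii). The indicator $\psi$ of $\{a<1/A\}$ satisfies $\mathcal E(\psi)\le\pi(\psi^2)/A$. Hence, for all large $A$ and all $n$,
$$\rho(n)\ge\tfrac12\pi(a<1/A)\,e^{-8n/A}.\tag{8.1}$$
Next put $F(R)=\pi(|x|>R)$ and $s_q=\int|z|^2q(z)\,dz$. The function $\psi=\min\{1,(|x|-R)_+/h\}$ satisfies $\mathcal E(\psi)\le s_qF(R)/h^2$ and $\pi(\psi^2)\ge F(R+h)$. Consequently, if $F(R)\le\frac12$ and $\eta h^2\ge4s_q$, then
$$F(R+h)\le\max\big\{\eta F(R),\ 2\rho(n)\exp\big(8s_qn/(\eta h^2)\big)\big\}.\tag{8.2}$$

*Proof of Theorem 4.4.* (i) Let $f$ be bounded with $f_J=0$. By (2.1) and the moment condition, $m(u)\le Ce^{-c|u|^\kappa}$. For a suitable $b$ and all real $j\ge1$, the set $\Omega_j=\{m>e^{-j}\}$ therefore lies in the ball of radius $R(j)=bj^{1/\kappa}$. Apply Lemma 7.3 to the family $D_{R(j)}=\Omega_j$, with $\delta=\kappa/2$. Put
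$$H_j=\int_{\Omega_j}g^2\,du,\qquad E_j=\int_{\Omega_j}\Gamma^2\,du .$$
We claim that for every integer $L\ge1$ and all sufficiently large $j$,
$$H_j\le C_1H_{j-L}+C_L\,j^{2/\kappa-2}E_j,\tag{8.3}$$
where $C_1$ does not depend on $L$.

Let $\Omega'_j$ be the union of the sets $\varphi_R(T_R)$, $R=R(j)$. Since $\Omega_j$ is a union of unit balls, the unit ball around any $u\in\Omega_j$ contains a ball of radius $\frac12$ lying in $\Omega_j$. For large $j$, at least half of that smaller ball lies in $\Omega_j'$. Average the square of (2.2) over that half and integrate over $u$. This gives
$$H_j\le C\int_{\Omega_j'}g^2\,du+CE_j .\tag{8.4}$$

Fix a chart. For large $j$ we have $R(j)-R(j-L)\le CLj^{1/\kappa-1}\le R(j)^{1-\kappa/2}$, so (7.1) applies throughout this range. Choose points $R(j-L)=r_0<\dots<r_\ell=R(j)=R$, with $\ell\le CLj^{1/\kappa-1}$, such that each step moves the chart by at most one. By (2.2),
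$$|g(\varphi_R(t))|\le|g(\varphi_{r_0}(t))|+2\sum_{l=0}^\ell\Gamma(\varphi_{r_l}(t)).$$
All these points lie in $\Omega_j$, and $\varphi_{r_0}(t)\in\Omega_{j-L}$. Take norms in $L^2(T_R,\mathcal J_R\,dt)$ and use (7.1) to change variables. We obtain
$$\int_{\varphi_R(T_R)}g^2\,du\le2eH_{j-L}+8e(\ell+1)^2E_j .$$
The number of charts does not depend on $L$, so this and (8.4) prove (8.3).

Choose $L$ with $C_1e^{-L}\le\frac12$, and put $c_j=e^{-j}j^{2-2/\kappa}$. Then $c_j\le e^{-L}c_{j-L}$. Multiply (8.3) by $c_j$ and sum over all large integers $j$. The sum $\sum c_jH_j$ is finite, because $g$ is bounded and $\operatorname{vol}\Omega_j$ grows at most polynomially. We may therefore absorb the first term on the right. Lemma 7.4 bounds the finitely many initial terms. Using (2.3), we get
$$\sum_{j\ge1}c_jH_j\le C\mathcal E(f)+C\sum_{j\ge1}e^{-j}E_j\le C\mathcal E(f)+C\int m\Gamma^2\,du\le C\mathcal E(f).$$

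On $\Omega_{2h}$ we have $m\le e\sum_{1\le j\le\lceil2h\rceil}e^{-j}\mathbb I_{\Omega_j}$. Off $\Omega_{2h}$ we have $m\le e^{-h}\sqrt m$, and $\sqrt m$ is integrable. Hence
$$\int mg^2\,du\le Ch^{2/\kappa-2}\mathcal E(f)+Ce^{-h}\|f\|_\infty^2 .$$
Now $\pi(f^2)\le A\,\pi(af^2)+\pi(a<1/A)\|f\|_\infty^2$. Apply Lemma 7.5 with $\omega\equiv1$ and $\eta=c/A$, where $c$ is so small that the resulting coefficient of $\pi(f^2)$ is at most $\frac12$. Absorbing this term and removing the centring, we obtain, for all bounded $f$,
$$\operatorname{Var}_\pi f\le CA^*h^{2/\kappa-2}\mathcal E(f)+\big(CA^*e^{-h}+8\pi(a<1/A)\big)\|f\|_\infty^2 .\tag{8.5}$$
Lemma 7.6(ii) gives (4.1).

If $\log p$ is semialgebraic, then $(S_0(u))$ is a semialgebraic family. The volumes of such a family, when finite, are given by a polynomial in globally subanalytic functions and their logarithms [5]. Thus $v$ is definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ [9]. We may work in that structure with $\tilde v=v$, and the logarithmic factor disappears.

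(ii) Given the moment condition, apply (4.1) with a fixed large $A$ and $h=n^{\kappa/(2-\kappa)}$.

Conversely, assume the bound on $\rho$. Apply (8.2) with $\eta=\frac12$, $n=\lceil R^{2-\kappa}\rceil$ and $h=LR^{1-\kappa}$, where $L$ is a large constant. For large $R$,
$$F(R+LR^{1-\kappa})\le\max\{F(R)/2,\ Ce^{-cR^\kappa}\}.$$
The sequence $R_{i+1}=R_i+LR_i^{1-\kappa}$ satisfies $R_i^\kappa\sim\kappa Li$. So $F(R_i)$ decays exponentially in $i$, and $F(R)\le Ce^{-cR^\kappa}$ for all $R$. $\square$

*Proof of Theorem 4.1.* For an irreducible reversible kernel, almost everywhere geometric ergodicity is equivalent to having norm less than one on the mean-zero subspace of $L^2(\pi)$ [22, 24]. By Lemma 7.6(i), conditions 1 and 2 are therefore equivalent.

Under condition 3, apply (8.5) with $\kappa=1$ and a fixed large $A$, and let $h\to\infty$. This gives condition 2 for bounded $f$, and hence for all $f\in L^2(\pi)$.

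Under condition 2, $\rho(n)\le e^{-cn}$. Letting $n\to\infty$ in (8.1) shows that $\pi(a<1/A)=0$ for large $A$. Theorem 4.4(ii) then gives the exponential moment. $\square$

*Proof of Corollary 4.2.* The two stated properties clearly imply condition 3 of Theorem 4.1. Conversely, assume condition 3. The function $a$ is continuous, so $\inf a>0$. Since $q$ is bounded and integrable, there are $L$ and $c$ such that all the sets
$$Q_x=\{y:\ |y-x|\le L,\ p(y)\ge c\,p(x)\}$$
have volume at least $c$. It follows that $p(x)\le C\pi(Q_x)\le Ce^{-c'|x|}$, which is the first property.

Put $Q^0=Q_x$ and $Q^i=\{y:\ y+[0,\delta]e_i\subset Q^{i-1}\}$ for $1\le i\le d$. These sets form definable families in $(x,\delta)$, so each meets every coordinate line in boundedly many intervals. Hence $\operatorname{vol}Q^i\ge\operatorname{vol}Q^{i-1}-C\delta$. For a small $\delta$ independent of $x$, the set $Q^d$ is nonempty. So $Q_x$ contains a cube of side $\delta$, which gives the second property.

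For a rational polynomial $U$, the criterion is a first-order sentence about the ordered real field. It is decidable by Tarski's theorem. $\square$

*Proof of Theorem 5.1 and Corollary 5.2.* By Theorem 3.1, for every $\varepsilon'>0$, $w\ge1$ and $s\in(0,1)$,
$$\operatorname{Var}_\pi f\le Cws^{-\varepsilon'}\mathcal E(f)+\big(ws+4\pi(W_+>w)\big)\|f\|_\infty^2 .$$
Take $w=n^{1-\varepsilon}$ and $s=n^{-1-1/\varepsilon}$, and choose $\varepsilon'$ with $\varepsilon'(1+1/\varepsilon)=\varepsilon/2$. Lemma 7.6(ii) gives the first inequality.

For the second it suffices to treat large $n$. By (8.1), $\pi(1/a>n^{1+\varepsilon})\le C\rho(n)$. Take $\eta=n^{-\varepsilon/2}$ and $h=n^{1/2+\varepsilon/4}$, so that $\eta h^2=n$. Apply (8.2) at $R=h,2h,\dots,lh$, where $l=\lceil2/\varepsilon^2\rceil$. This gives
$$F((l+1)h)\le\max\{n^{-1/\varepsilon},C\rho(n)\}.$$
For large $n$, the inequality $1+|x|^2>n^{1+\varepsilon}$ implies $|x|>(l+1)h$. The theorem follows.

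For the corollary, note that $r(Y)=\sup\{r\ge0:\pi(Y>t)=O(t^{-r})\}$, and let $\varepsilon\to0$. The inequality $r(W_-)\le2r(W_+)$ follows from $W_+\le W_-^2$. Also $r(W_-)=\min\{r(|x|)/2,\ r(1/a)\}$. If one of these two indices is infinite, Hölder's inequality gives $r(W_+)=r(W_-)$. $\square$

*Proof of Theorem 5.3.* Assume $\theta=0$ and write $\Sigma_n=\sum_{i<n}f(X_i)$. Choose $r'$ with $r<r'<(1-2/b)\,r(W_+)$.

By the Markov property and reversibility, the strong mixing coefficients of the stationary chain satisfy $\alpha(n)\le\rho(\lfloor n/2\rfloor)$. Corollary 5.2 gives $\alpha(n)^{1-2/b}\le C(1+n)^{-r'}$. Davydov's inequality [6] states that
$$|\operatorname{Cov}(Y,Z)|\le C\alpha(n)^{1-1/b_1-1/b_2}\|Y\|_{b_1}\|Z\|_{b_2}$$
if $1/b_1+1/b_2<1$ and $Y,Z$ depend on a past and a future that are $n$ steps apart. Thus $\gamma_l=\mathbb E_\pi f(X_0)f(X_l)$ satisfies $|\gamma_l|\le C(1+l)^{-r'}$.

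If $r\le1$, this gives $\mathbb E_\pi\Sigma_n^2\le Cn^{2-r}$. If $r>1$, then $\sigma_{\rm as}^2=\gamma_0+2\sum_{l\ge1}\gamma_l$ is finite, and
$$|\mathbb E_\pi\Sigma_n^2-n\sigma^2_{\rm as}|\le2\sum_{l\ge1}\min\{l,n\}|\gamma_l|\le Cn^{2-\min\{r,2\}}.$$

Let $\xi$ be the law of the first accepted state from $x$, and let $\phi=d\xi/d\pi\le M(x)$. Both $\phi-1$ and $f$ are centred. Applying Davydov's inequality at the larger of the two time gaps gives
$$\big|\mathbb E_\pi\big[(\phi(X_0)-1)f(X_i)f(X_{i+l})\big]\big|\le C(1+\max\{i,l\})^{-r'} .$$
Summing over $i,l<n$, we get $|\mathbb E_\xi\Sigma_n^2-\mathbb E_\pi\Sigma_n^2|\le Cn^{2-\min\{r,2\}}$.

Finally, the chain started at $x$ waits for a geometric time with second moment at most $2/a(x)^2$. It then continues as an independent chain started from $\xi$. Therefore
$$\sqrt{\mathbb E_x\Sigma_n^2}\le\frac{\sqrt2\,|f(x)|}{a(x)}+\max_{l\le n}\sqrt{\mathbb E_\xi\Sigma_l^2}.$$
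Dividing by $n$ proves both statements. $\square$
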